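# The Locality of Shattering Extremality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moran showed that a system is Shattering Extremal (SE) on all cubes of dimension at most $k$ if and only if any $k$ down-shifts commute on it. We study how much this local condition says about the whole $n$-cube. For its approximate form we locate the threshold: local extremality implies global extremality, up to a vanishing error, when $n-k=o(\sqrt n)$, and it does not when $n-k=\omega(\sqrt n)$. For the exact form we construct, for all $1\le k<n$, a $k$-SE system at normalized Hamming distance $\Omega(\min\{1,\sqrt n/k\})$ from every SE system. We also show that non-adaptive testing of extremality, at a small constant distance, requires $2^{\Omega(n^{1/4})}$ queries.

## 1 Introduction

A set-system shatters at least as many sets as it has members [13]. The systems that attain equality are called *Shattering Extremal*, and also *lopsided* or *ample*. Lawrence [8] met them while studying the orthants that a convex set intersects. Bollobás and Radcliffe [3] and Bandelt, Chepoi, Dress and Koolen [1] developed their combinatorics. They now also appear in learning theory [4] and in the theory of Gröbner bases [9]; see [2] for a recent account.

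Extremality passes from a system to its restrictions to cubes. This led Moran [10] to call a system *$k$-SE* if its restrictions to all cubes of dimension at most $k$ are SE. A system is SE exactly when all down-shifts commute on it, and he refined this by proving that it is $k$-SE exactly when every $k$ of them commute.

It is natural to ask whether this can be improved to a local-to-global theorem. An exact version is false: by Lawrence's work, the topes of a uniform oriented matroid are SE on every proper cube, and in general are not SE. That obstruction is slight, however. As we shall see, it can be removed by changing a $1/\sqrt n$ fraction of the vertices. So the question is quantitative: how large must $k$ be for local extremality to force a system to be *close* to SE? We know of no earlier bounds on this question.

### 1.1 Our results

Let $\delta$ be the fraction of vertices that must be changed to make a system SE. Let $\delta_k$ be the fraction that must be changed to make it SE on all $Y$-cubes, for the worst set $Y$ of at most $k$ dimensions. A system is $k$-SE exactly when $\delta_k=0$.

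Our main result is a construction (Theorem 6.1). For all large $n$ and $\sqrt n\le j\le n$ there is a system with
$$\delta\ge 10^{-4}\qquad\text{and}\qquad \delta_{n-j}\le 2\exp\!\big(-j/(5\sqrt n)\big).$$
For instance, the down-shifts along *any* $0.99n$ dimensions can commute up to an error of $2^{-\Omega(\sqrt n)}$, while two orders of all $n$ down-shifts give results that differ on a constant fraction of the cube.

The codimension $\sqrt n$ is the right one. Every system satisfies $\delta\le 3\delta_{n-j}+j/\sqrt n$, and a similar inequality holds for the error in commutativity (Theorem 4.1). The additive term has the optimal order whenever $20\log_2^2n\le j\le\sqrt n$ (Theorem 6.2).

For the exact notion we construct $k$-SE systems with $\delta\ge10^{-3}\min\{1,\sqrt n/k\}$, for all $1\le k<n$ (Theorem 5.1). This is optimal up to a constant when $k=O(\sqrt n)$ and when $n-k=O(1)$. Between these ranges we have no matching upper bound.

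Finally, one may inspect arbitrary sets of vertices instead of cubes. We show that a non-adaptive test that separates SE systems from systems with $\delta\ge10^{-4}$ needs $2^{\Omega(n^{1/4})}$ queries (Theorem 7.1).

The main construction starts from the alternating oriented matroid, whose fully shifted form remembers which dimension was shifted last. Shifting passes through composition with increasing functions, so a noise-sensitive increasing function can magnify this small effect. We then spread many copies of the result over the dimensions, so that fixing any large enough set of dimensions repairs almost all of the defects.

Several tools are borrowed. The noise-sensitive function is Talagrand's random DNF [15], whose noise sensitivity was analyzed by Mossel and O'Donnell [11]. Amplification by such functions goes back to O'Donnell [12]. The use of DNF terms as addresses comes from monotonicity testing [5, 6]. The proof of Theorem 7.1 closely follows Chen, De, Li, Nadimpalli and Servedio [5], who build on [14].

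## 2 Systems, shifts and distances

### 2.1 Basic definitions

All sets are finite, and we identify a system with its characteristic function.

**Definition 2.1 (System).** A **system** on $X$ is a function $f:\{0,1\}^X\to\{0,1\}$. The elements of $X$ are its **dimensions**, and $|f|$ denotes $|f^{-1}(1)|$. For $Y\subseteq X$, a **$Y$-cube** is obtained by fixing all coordinates outside $Y$. The restriction of $f$ to a $Y$-cube is a system on $Y$.

**Definition 2.2 (SE and $k$-SE).** Let $Y\subseteq X$, and let $\alpha$ and $\beta$ range over $\{0,1\}^Y$ and $\{0,1\}^{X-Y}$.

- $f$ **shatters** $Y$ if $\forall\alpha\,\exists\beta: f(\alpha,\beta)=1$. The shattered sets form the family $\operatorname{str}(f)$.
- $f$ **strongly shatters** $Y$ if $\exists\beta\,\forall\alpha: f(\alpha,\beta)=1$.
- $f$ is **SE** if it strongly shatters every set that it shatters.
- $f$ is **SE on $Y$** if its restriction to every $Y$-cube is SE.
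- $f$ is **$k$-SE** if it is SE on every $Y$ with $|Y|\le k$.

### 2.2 Down-shifting

The operator $\operatorname{dn}_x$ sorts every $\{x\}$-cube, placing the larger of its two values at $x=0$. A system fixed by all these operators is **edge-sorted**. Let $\operatorname{fullshift}(Y)$ be the set of sequences that use each $\operatorname{dn}_x$, $x\in Y$, exactly once. We write $RP(f)$ for $R(P(f))$.

We use the following known facts.

**Theorem 2.3** ([1, 3, 13]; see [10, Sections 3, 4 and 6]). *Let $f$ be a system on $X$.*

1. *$|f|\le|\operatorname{str}(f)|$, with equality if and only if $f$ is SE.*
2. *If $f$ is SE, then so is its restriction to every cube.*
3. *$Q(f)$ is edge-sorted for every $Q\in\operatorname{fullshift}(X)$, and edge-sorted systems are SE.*
4. *$f$ is SE if and only if $Q(f)$ is the same for all $Q\in\operatorname{fullshift}(X)$. In that case $Q(f)(v)=1$ exactly when $v^{-1}(1)\in\operatorname{str}(f)$.*

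### 2.3 Approximate extremality

Let $d(f,g)=\Pr_v[f(v)\ne g(v)]$, where $v$ is a uniform vertex.

**Definition 2.4.** For a system $f$ on $X$ and for $Y\subseteq X$, let
$$\delta_Y(f)=\min\{d(f,g): g\text{ is SE on }Y\},$$
$$\gamma_Y(f)=\max\{d(Q(f),Q'(f)): Q,Q'\in\operatorname{fullshift}(Y)\}.$$
Let $\delta_k$ and $\gamma_k$ be the maxima of these quantities over $|Y|\le k$. Put $\delta=\delta_X$ and $\gamma=\gamma_X$.

Since the $Y$-cubes partition the vertices, $\delta_Y(f)$ is the average of $\delta$ over the restrictions of $f$ to $Y$-cubes. In this notation, Moran's refinement [10, Section 7.2] says that $\delta_k(f)=0$ if and only if $\gamma_k(f)=0$.

The first part of the next lemma is the familiar fact that sorting does not increase distances.

**Lemma 2.5.** *$d(\operatorname{dn}_xf,\operatorname{dn}_xg)\le d(f,g)$. Consequently $\gamma_Y(f)\le2\delta_Y(f)$.*

*Proof.* Suppose $f$ and $g$ have $s$ and $t$ ones on some $\{x\}$-cube. They disagree there on at least $|s-t|$ vertices before sorting, and on exactly $|s-t|$ after it.

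If $g$ is SE on $Y$ and $Q,Q'\in\operatorname{fullshift}(Y)$, then $Q(g)=Q'(g)$ by Theorem 2.3(4), applied to each $Y$-cube. Hence $d(Q(f),Q'(f))\le2d(f,g)$. ∎

## 3 Operations on systems

### 3.1 Increasing families preserve SE

**Lemma 3.1.** *Let $X$ be the disjoint union of $U$ and $V$. Suppose that $f(y,z)$ is increasing in $y\in\{0,1\}^U$, and that $f(y,\cdot)$ is SE for every $y$. Then $f$ is SE.*

*Proof.* Let $f$ shatter $Y$. Let $y^*$ be $0$ on $U\cap Y$ and $1$ on $U-Y$. Every pattern on $Y$ that vanishes on $U\cap Y$ extends to a vertex $(y,z)$ with $f(y,z)=1$, and necessarily $y\le y^*$. Thus $f(y^*,\cdot)$ shatters $V\cap Y$. It therefore strongly shatters $V\cap Y$, by means of some assignment to $V-Y$.

Extend this assignment by ones on $U-Y$. Every vertex of the resulting $Y$-cube has $y\ge y^*$, so $f=1$ on this cube. ∎

In particular, increasing systems are SE. Also, adding **dummy** dimensions, on which the system does not depend, preserves SE and $k$-SE. Dummy dimensions remain dummy under shifts, and a shift along one of them does nothing.

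### 3.2 Composition

Let $F:\{0,1\}^t\to\{0,1\}$ be increasing, and let $h_1,\dots,h_t$ be systems on disjoint **blocks** $X_1,\dots,X_t$. Define
$$F[h_1,\dots,h_t](v_1,\dots,v_t)=F(h_1(v_1),\dots,h_t(v_t)).$$

**Lemma 3.2.**

1. *If all the $h_i$ are SE, then $F[h_1,\dots,h_t]$ is SE.*
2. *For arbitrary $h_1,\dots,h_t$ and $x\in X_i$, we have $\operatorname{dn}_xF[h_1,\dots,h_t]=F[h_1,\dots,\operatorname{dn}_xh_i,\dots,h_t]$.*

*Proof.* (1) Let the composition shatter $Y$. Put $\beta_i=1$ if $h_i$ shatters $Y\cap X_i$, and $\beta_i=0$ otherwise. When $\beta_i=0$, some pattern on $Y\cap X_i$ forces $h_i=0$. These patterns have a common extension on which the composition is $1$. Since $F$ is increasing, $F(\beta)=1$.

When $\beta_i=1$, some assignment to $X_i-Y$ forces $h_i=1$. These assignments together force the composition to be $1$, so $Y$ is strongly shattered.

(2) Once the other blocks are fixed, $F$ is either constant or the identity as a function of its $i$-th argument. ∎

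### 3.3 Random terms

Let $w\ge3$, and arrange $w^2$ coordinates in $w$ rows of length $w$. A **term** is a set containing one coordinate from each row. A vector **satisfies** a term if it equals $1$ on it. A **random list of width $w$** consists of $2^{w-3}$ independent uniform terms. Terms in a list are always counted with multiplicity.

The next lemma is a version of the estimates in [11, 15].

**Lemma 3.3.** *Let $0\le\rho\le1$. Let $y\in\{0,1\}^{w^2}$ be uniform, and obtain $y'$ by flipping each bit independently with probability $\rho$. For an independent random list of width $w$,*
$$\Pr[\,y\text{ satisfies exactly one term and }y'\text{ satisfies none}\,]\ge\frac{1-(1-\rho)^w}{32}.$$

*Proof.* The probability that $y$ satisfies the $i$-th term and $y'$ does not is $2^{-w}(1-(1-\rho)^w)$. Condition on this term and on the values of $y$ and $y'$ on it. Any other term is then satisfied by $y$ with probability at most
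$$\Big(\frac1w+\frac12\Big(1-\frac1w\Big)\Big)^w\le e\,2^{-w},$$
and the same holds for $y'$. So with conditional probability at least $1-e/4>1/4$, neither vector satisfies another term. The resulting $2^{w-3}$ events are disjoint, and we add their probabilities. ∎

Taking $\rho=1$ shows that $y$ satisfies exactly one term with probability at least $1/32$.

### 3.4 Addressing

Fix a list $A_1,\dots,A_D$ of width $u$ on a set $U$, where $|U|=u^2$ and $D=2^{u-3}$. For systems $g_1,\dots,g_D$ on a set $V$ disjoint from $U$, define
$$\langle g_1,\dots,g_D\rangle(y,z)=\begin{cases}0&\text{if $y$ satisfies no term,}\\ g_i(z)&\text{if $y$ satisfies only $A_i$,}\\ 1&\text{if $y$ satisfies at least two terms.}\end{cases}$$
This system is increasing in $y$. Let $p_i\le2^{-u}$ be the probability that a uniform $y$ satisfies only $A_i$.

**Lemma 3.4.** *Let $f=\langle g_1,\dots,g_D\rangle$.*

1. *If every $g_i$ is SE on $Y\cap V$, then $f$ is SE on $Y$.*
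2. *$d(f,\langle g'_1,\dots,g'_D\rangle)=\sum_ip_i\,d(g_i,g'_i)$.*
3. *$\gamma(f)\ge\sum_ip_i\,d(Q(g_i),Q'(g_i))$ for all $Q,Q'\in\operatorname{fullshift}(V)$.*

*Proof.* Statement 1 is Lemma 3.1 applied to each $Y$-cube, and Statement 2 is immediate.

For Statement 3, note that $Q(f)=\langle Q(g_1),\dots,Q(g_D)\rangle$, and likewise for $Q'$. Apply the same $R\in\operatorname{fullshift}(U)$ to both results. On a system increasing in $x$, the operator $\operatorname{dn}_x$ is just the reflection of the coordinate $x$. This reflection keeps the system increasing in the other dimensions of $U$. So $R$ acts on both results as the same permutation of the vertices, and it preserves their distance. Now use Statement 2. ∎

## 4 Inequalities

This section shows that cubes of codimension $o(\sqrt n)$ do control the whole system.

**Theorem 4.1.** *For every system $f$ on $n\ge1$ dimensions and every integer $0\le j\le n$,*
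$$\delta(f)\le3\delta_{n-j}(f)+\frac{j}{\sqrt n},\qquad\qquad \gamma(f)\le3\gamma_{n-j}(f)+\frac{4j}{\sqrt n}.$$

### 4.1 Influences

The **influence** $I_x(g)$ is the probability that flipping the coordinate $x$ of a uniform vertex changes $g$. Shifting transfers the standard bound for monotone functions to SE systems.

**Lemma 4.2.** *If $g$ is SE on $Y$, then $\sum_{x\in Y}I_x(g)\le\sqrt{|Y|}$.*

*Proof.* By averaging over $Y$-cubes, we may assume that $Y$ is the set of all dimensions. Let $h$ be the common result of all full shifts of $g$.

Given $x$, compute $h$ by a sequence that begins with $\operatorname{dn}_x$. After this first step, the number of ones with $x=0$ exceeds the number with $x=1$ by exactly $2^{|Y|-1}I_x(g)$. The later steps preserve both numbers. Thus $I_x(g)=\mathbb E[(2h(v)-1)(-1)^{v_x}]$, and
$$\sum_xI_x(g)\le\mathbb E\Big|\sum_x(-1)^{v_x}\Big|\le\sqrt{|Y|}.\qquad∎$$

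**Lemma 4.3.** *Let $v$ be uniform, and obtain $v'$ by resampling its coordinates in $Z$. Then*
$$\Pr[g(v)\ne g(v')]\le\tfrac12\sum_{x\in Z}I_x(g).$$
*Moreover, $g$ is within this distance of a system for which all of $Z$ is dummy.*

*Proof.* Resample one coordinate at a time and use the union bound. For the second claim, fix the best choice of the new values on $Z$. ∎

### 4.2 The inequality for distances

Constant systems are SE, so $\delta(f)\le1/2$, and we may assume $j\le n/2$. Put $\eta=\delta_{n-j}(f)$.

Fix $Y$ of size $n-j$, and a system $g$ that is SE on $Y$ with $d(f,g)\le\eta$. By Lemma 4.2, some $Z\subseteq Y$ of size $j$ has $\sum_{x\in Z}I_x(g)\le j/\sqrt{n-j}$. With $v,v'$ as in Lemma 4.3,
$$\Pr[f(v)\ne f(v')]\le2\eta+\frac{j}{2\sqrt{n-j}}\le2\eta+\frac j{\sqrt n}.$$

Next, take $g'$ that is SE on $X-Z$ with $d(f,g')\le\eta$. Then $\Pr[f(v)\ne g'(v')]\le3\eta+j/\sqrt n$. For each fixed choice of the new values on $Z$, the map $v\mapsto g'(v')$ is an SE system with dummy dimensions $Z$. The best choice proves the first inequality.

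### 4.3 The inequality for commutativity

We may assume $j\le n/4$, since otherwise $4j/\sqrt n>1$. Put $\eta=\gamma_{n-j}(f)$, and let $Q,Q'\in\operatorname{fullshift}(X)$.

Write $Q=RP$, where $P\in\operatorname{fullshift}(Y)$ consists of the first $n-j$ shifts. Write $Q'=R'P'$ similarly, with the set $Y'$. By Theorem 2.3(3), $P(f)$ is SE on $Y$ and $P'(f)$ is SE on $Y'$. Since $|Y\cap Y'|\ge n/2$, Lemma 4.2 gives a set $Z\subseteq Y\cap Y'$ of size $j$ with
$$\theta+\theta'\le\frac{4j}{\sqrt n},\qquad\text{where }\ \theta=\sum_{x\in Z}I_x(P(f)),\quad\theta'=\sum_{x\in Z}I_x(P'(f)).$$
Fix $T\in\operatorname{fullshift}(Z)$, $L\in\operatorname{fullshift}(Y-Z)$ and $L'\in\operatorname{fullshift}(Y'-Z)$.

By Lemma 4.3, there is a system $h$ with $Z$ dummy and $d(P(f),h)\le\theta/2$. The system $h$ is constant on each $Z$-cube, and $T$ preserves the number of ones in each such cube. As $TL\in\operatorname{fullshift}(Y)$, we get
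$$d(L(f),h)=d(TL(f),h)\le\eta+\theta/2.$$
Also $TR(h)=R(h)$, because $Z$ is dummy for $R(h)$. Lemma 2.5 now gives
$$d(Q(f),TRL(f))\le d(RP(f),R(h))+d(TR(h),TRL(f))\le\eta+\theta.$$
In the same way, $d(Q'(f),TR'L'(f))\le\eta+\theta'$.

Finally, $RL$ and $R'L'$ both belong to $\operatorname{fullshift}(X-Z)$, so $d(TRL(f),TR'L'(f))\le\eta$. Adding the three bounds completes the proof of Theorem 4.1. ∎

## 5 $k$-SE systems that are far from SE

The goal of this section is the following theorem.

**Theorem 5.1.** *For all integers $1\le k<n$ there is a $k$-SE system $f$ on $n$ dimensions with*
$$\delta(f)\ge\tfrac12\gamma(f)\ge10^{-3}\min\{1,\sqrt n/k\}.$$

By Theorem 4.1, every $k$-SE system has $\delta\le(n-k)/\sqrt n$. So the bound has the right order when $n-k=O(1)$, and trivially also when $k=O(\sqrt n)$.

### 5.1 The alternating system

Let $m\ge2$ and $r=\lfloor(m-2)/2\rfloor$. Define three kinds of systems on $[m]$:

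- $a(v)=1$ if there are at most $r$ indices $i<m$ with $v_i\ne v_{i+1}$.
- $a'(v)=a(0,v_2,\dots,v_m)$.
- For $x\in[m]$, $b_x(v)=1$ if $\sum_{i\ne x}v_i\le r$.

The system $a$ is the tope set of the alternating oriented matroid of rank $r+1$. Put $\rho_m=2^{1-m}\binom{m-2}{r}$. The standard bounds $(2s+2)^{-1/2}\le2^{-s}\binom s{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$ give
$$\frac1{3\sqrt m}\le\rho_m\le\frac1{\sqrt m}.\tag{1}$$

**Lemma 5.2.**

1. *The restriction of $a$ to every proper cube is SE. Hence $a'$ is SE.*
2. *If the last shift of $Q\in\operatorname{fullshift}([m])$ is $\operatorname{dn}_x$, then $Q(a)=b_x$.*
3. *$d(a,a')=\rho_m$, and $d(b_x,b_{x'})=\rho_m$ for $x\ne x'$.*
4. *If $m$ is even, each of $a$, $a'$ and $b_x$ equals $1$ on exactly half of the vertices.*

*Proof.* Fix the value of a coordinate $x$. A vertex is then determined by the set of indices at which it alternates, so the restriction has $\sum_{i\le r}\binom{m-1}i$ ones. It shatters no set $Y$ of size $r+1$, because a pattern that alternates along $Y\cup\{x\}$ forces at least $r+1$ alternations. By Theorem 2.3(1), the restriction is SE and shatters exactly the sets of size at most $r$. Statement 1 follows from Theorem 2.3(2).

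By Theorem 2.3(4), shifting along $[m]-\{x\}$ turns both restrictions into the system of vertices with at most $r$ ones. The result is $b_x$, which $\operatorname{dn}_x$ fixes. This proves Statement 2.

The systems $a$ and $a'$ differ exactly when $v_1=1$ and $v_2,\dots,v_m$ has $r$ alternations. The systems $b_x$ and $b_{x'}$ differ exactly when $v_x\ne v_{x'}$ and the other coordinates sum to $r$. Each event has probability $\rho_m$.

Finally, each of the three systems has density $\Pr[\operatorname{Bin}(m-1,\frac12)\le r]$, which is $1/2$ for even $m$. ∎

### 5.2 Amplification

Let $m\ge2$ be even and let $w\ge3$. Fix a list of width $w$ that attains the bound of Lemma 3.3 for $\rho=\rho_m$. Let $F(y)=1$ when $y$ satisfies some term of this list. Define
$$B=B_{m,w}=F[a,\dots,a].$$
Its set of dimensions $X$ is the union of $w^2$ blocks $X_i$ of size $m$.

**Lemma 5.3.**

1. *If $Q\in\operatorname{fullshift}(X)$ and $Q'$ is its reverse, then $d(Q(B),Q'(B))\ge\frac1{96}\min\{1,w/\sqrt m\}$.*
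2. *For every $Z\subseteq X$,*
$$\delta_{X-Z}(B)\le\rho_m\sum_{i:\,X_i\cap Z=\emptyset}I_i(F).$$
*In particular, $B$ is $(m-1)$-SE.*

*Proof.* (1) Let $x_i$ and $x'_i$ be the dimensions of $X_i$ that are shifted last by $Q$ and by $Q'$. They are distinct. By Lemmas 3.2(2) and 5.2(2),
$$Q(B)=F[b_{x_1},b_{x_2},\dots],\qquad Q'(B)=F[b_{x'_1},b_{x'_2},\dots].$$
At a uniform vertex, the pairs $(b_{x_i},b_{x'_i})$ are independent. Each consists of two unbiased bits that differ with probability $\rho_m$. So the two inputs of $F$ are distributed as $(y,y')$ in Lemma 3.3. This distribution is symmetric, and hence
$$d(Q(B),Q'(B))\ge\frac{1-(1-\rho_m)^w}{16}\ge\frac{\min\{1,\rho_mw\}}{32}.$$
Now apply (1).

(2) In each block that misses $Z$, replace $a$ by $a'$, one block at a time. Throughout this process the inputs of $F$ are independent unbiased bits. So the replacement in block $i$ changes the system on a fraction $\rho_mI_i(F)$ of the vertices.

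On any $(X-Z)$-cube, each block of the final system carries either $a'$ or a restriction of $a$ to a proper cube. By Lemmas 5.2(1) and 3.2(1), the final system is SE on $X-Z$. If $|X-Z|<m$, then no block misses $Z$ and nothing is replaced. ∎

*Proof of Theorem 5.1.* Let $m$ be the even member of $\{k+1,k+2\}$, so that $m\le3k$.

If $n\ge9m$, take $B_{m,w}$ with $w=\lfloor\sqrt{n/m}\rfloor\ge3$, and add dummy dimensions. This system is $k$-SE. Since $w/\sqrt m\ge3\sqrt n/(4m)\ge\sqrt n/(4k)$, Lemma 5.3 gives $\gamma/2\ge\frac1{768}\min\{1,\sqrt n/k\}$.

If $n<9m$, take the alternating system on all $n$ dimensions. It is $(n-1)$-SE, and Lemma 5.2 gives $\gamma/2\ge\rho_n/2\ge1/(6\sqrt n)\ge\sqrt n/(162k)$. ∎

## 6 The threshold

This section shows that the codimension in Theorem 4.1 cannot be improved.

**Theorem 6.1.** *For all sufficiently large $n$ and every integer $j$ with $\sqrt n\le j\le n$, there is a $\lfloor\sqrt n/2\rfloor$-SE system $f$ on $n$ dimensions such that*
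$$\delta(f)\ge\tfrac12\gamma(f)\ge10^{-4},\qquad\tfrac12\gamma_{n-j}(f)\le\delta_{n-j}(f)\le2\exp\Big(-\frac j{5\sqrt n}\Big).$$

**Theorem 6.2.** *For every $K\ge1$ there is $c>0$ with the following property. For all sufficiently large $n$ and every integer $j$ with $20\log_2^2n\le j\le\sqrt n$, some system $f$ on $n$ dimensions satisfies*
$$\tfrac12\gamma(f)\ge K\delta_{n-j}(f)+\frac{cj}{\sqrt n}.$$

By Lemma 2.5, Theorem 6.2 shows that in this range both inequalities of Theorem 4.1 need an additive term of order $j/\sqrt n$, whatever constant replaces $3$.

### 6.1 One system for all sets of dimensions

Lemma 5.3(2) shows that $B$ is nearly SE on $X-Z$ for a typical set $Z$ of sufficient size. It gives nothing useful when $Z$ is concentrated in a few blocks. To handle every $Z$, we let the partition into blocks depend on an address.

**Lemma 6.3.** *Let $m$ be even, and let $u,w\ge3$ be integers with $w^2\le m$ and $mw^2+u^2\le n$. Put $\varepsilon=w/\sqrt m$. There is an $(m-1)$-SE system $f$ on $n$ dimensions such that $\gamma(f)/2\ge\varepsilon/6144$ and, for all $2u^2\le j\le n$,*
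$$\delta_{n-j}(f)\le\varepsilon\exp\Big(-\frac{mj}{2n}\Big)+\sqrt n\,2^{-u/2}.$$

*Proof.* Split the dimensions into $U$ and $V$, with $|U|=u^2$. By Lemma 3.3, we can fix a list of $D=2^{u-3}$ terms on $U$ with $\sum_ip_i\ge1/32$.

Choose $D$ independent uniform injections of the dimensions of $B_{m,w}$ into $V$. Let $g_1,\dots,g_D$ be the resulting copies of $B_{m,w}$, with the unused dimensions of $V$ dummy.

Fix $Z\subseteq V$. A given block of a given copy misses $Z$ with probability at most $(1-|Z|/|V|)^m\le\exp(-m|Z|/n)$. Since $F$ is increasing, Lemma 4.2 bounds the sum of its influences by $w$. So Lemma 5.3(2) and (1) give
$$\mathbb E\,\delta_{V-Z}(g_i)\le\varepsilon\exp(-m|Z|/n).$$
These $D$ random variables are independent and lie in $[0,1]$. By Hoeffding's inequality, the bound
$$\frac1D\sum_i\delta_{V-Z}(g_i)\le\varepsilon\exp(-m|Z|/n)+\sqrt{n/D}\tag{2}$$
fails with probability at most $e^{-2n}$. There are at most $2^n$ sets $Z$, so we can fix injections for which (2) holds for all of them. Let $f=\langle g_1,\dots,g_D\rangle$.

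The system $f$ is $(m-1)$-SE by Lemmas 5.3(2) and 3.4(1). Applying Lemma 3.4(3) to any full shift of $V$ and its reverse, and using Lemma 5.3(1), we get $\gamma(f)\ge\frac1{32}\cdot\frac\varepsilon{96}=\varepsilon/3072$.

Now let $|Y|\le n-j$ and put $Z=V-Y$. Then $|Z|\ge j-u^2\ge j/2$. Replace each $g_i$ by a nearest system that is SE on $V-Z=V\cap Y$. By Lemma 3.4, the addressed system becomes SE on $Y$, and it moves by at most
$$2^{-u}\sum_i\delta_{V-Z}(g_i)\le\frac18\Big(\varepsilon\exp\Big(-\frac{mj}{2n}\Big)+\sqrt{8n}\,2^{-u/2}\Big).$$
This implies the stated bound. ∎

### 6.2 Choosing the parameters

*Proof of Theorem 6.1.* Let $w$ be the largest even integer with $w^4\le n/2$. Put $m=w^2$ and $u=\lfloor\sqrt{j/2}\rfloor$. For large $n$, Lemma 6.3 applies with $\varepsilon=1$ and $m>\sqrt n/2+1$.

The first term in its bound is at most $\exp(-j/(4\sqrt n))$. For the second, note that $\ln2/(2\sqrt2)>0.24$ and $\sqrt j\ge n^{1/4}$. So for large $n$,
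$$\sqrt n\,2^{-u/2}\le\sqrt{2n}\,\exp(-0.24\sqrt j)\le\exp(-\sqrt j/5)\le\exp\big(-j/(5\sqrt n)\big).$$
Lemma 2.5 supplies the remaining inequalities. ∎

*Proof of Theorem 6.2.* Choose $\lambda\ge1$ with $Ke^{-\lambda/2}\le1/20000$. Let $m$ be the least even integer that is at least $\lambda n/j$. Put $w=\lfloor\sqrt{n/(2m)}\rfloor$ and $u=\lceil3\log_2n\rceil$.

For large $n$ we have $\sqrt n\le m\le2\lambda n/j$, $w\ge3$ and $2u^2\le j$. So Lemma 6.3 applies, with
$$\varepsilon\ge\frac{\sqrt n}{2m}\ge\frac j{4\lambda\sqrt n}.$$
It gives $K\delta_{n-j}(f)\le K\varepsilon e^{-\lambda/2}+K/n\le\varepsilon/10000$ for large $n$, while $\gamma(f)/2\ge\varepsilon/6144$. The difference is at least $\varepsilon/20000$. ∎

Theorems 4.1 and 6.1 together give the threshold.

**Corollary 6.4.** *Let $0\le k(n)\le n$, and consider sequences of systems $f_n$ on $n$ dimensions.*

1. *If $n-k=o(\sqrt n)$, then $\delta_k(f_n)\to0$ implies $\delta(f_n)\to0$, and $\gamma_k(f_n)\to0$ implies $\gamma(f_n)\to0$.*
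2. *If $n-k=\omega(\sqrt n)$, then both implications fail.*

## 7 Testing extremality and some questions

A randomized test is **non-adaptive** if it chooses all its queries before it sees any value of the system. At any fixed distance, edge-sorted systems can be tested with $O(n)$ non-adaptive queries [7]. SE systems behave differently.

**Theorem 7.1.** *Suppose a non-adaptive test on $n$ dimensions accepts every SE system, and rejects every system with $\delta\ge10^{-4}$, each with probability at least $2/3$. Then it makes $2^{\Omega(n^{1/4})}$ queries.*

We use a variant of the two distributions that [5] introduced for tolerant monotonicity testing, with their roles exchanged. The indistinguishability argument is essentially theirs. What we add is that one distribution is exactly SE, while the other is often far from SE.

### 7.1 Two opposite caps

Let $H^-,H^+\subseteq\{0,1\}^b$ consist of the vertices with at most $(b-\sqrt b)/2$ ones and at least $(b+\sqrt b)/2$ ones, respectively. By the central limit theorem, their common density $h$ is at least $1/7$ for large $b$.

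Put $P^-=H^-\times H^-$ and $P^+=H^+\times H^+$, and regard these sets as systems. The first is edge-sorted and the second is increasing, so both are SE.

**Lemma 7.2.** *$\gamma(P^+\cup P^-)\ge2h^2$.*

*Proof.* A full shift fixes $H^-$ and reflects $H^+$ onto $H^-$. So shifting the first factor gives $H^-\times(H^+\cup H^-)$. Shifting the second factor then gives $H^-\times G$, where $G$ has density $2h$. Treating the factors in the opposite order gives $G'\times H^-$, where $G'$ also has density $2h$. Both results have density $2h^2$, and their intersection has density at most $h^2$. ∎

### 7.2 Proof of the lower bound

Let $u=2b$ be the largest even integer with $u(u+1)\le n$. Arrange $u(u+1)$ dimensions in $u$ rows of length $u+1$, and let the others be dummy. Form $V$ by choosing one dimension from each row, uniformly and independently. The rest of the array is $U$.

Choose a random list of width $u$ on $U$, and let $f=\langle g_1,\dots,g_D\rangle$. The $g_i$ are chosen independently and uniformly

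- from $\{P^+,P^-\}$ in the first distribution;
- from $\{\emptyset,\,P^+\cup P^-\}$ in the second.

In the first distribution, $f$ is always SE by Lemma 3.4(1).

In the second, let $W$ be the sum of $p_i$ over the indices with $g_i=P^+\cup P^-$. Then $\mathbb EW\ge1/64$ by Lemma 3.3, and always $W\le1/8$. Hence $W\ge1/128$ with probability at least $1/16$. In that event, Lemmas 2.5, 3.4(3) and 7.2 give $\delta(f)\ge Wh^2>10^{-4}$.

Repeat the test a constant number of times to reduce its error to $1/100$. Its rejection probabilities under the two distributions then differ by at least $0.99/16-0.01>1/20$.

Call a pair of queries *revealing* if both satisfy the same term and no other, and their $V$-parts lie one in $P^+$ and one in $P^-$. Fix the queries, $V$ and the terms, and suppose that no pair is revealing. Then, in both distributions, the queries addressed to $g_i$ whose $V$-part lies in $P^+\cup P^-$ receive one common unbiased bit, independently for each $i$. All other answers are determined, and are the same in both distributions. It follows that a revealing pair must occur with probability at least $1/20$.

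It remains to bound the probability that a fixed pair $v,v'$ is revealing. Let $\ell$ be their Hamming distance within the array, and put $s=\sqrt u$.

*Case 1: $\ell\le su/6$.* A revealing pair differs in at least $2\sqrt b\ge s$ dimensions of $V$. The number of differences in $V$ is a sum of independent indicators, with mean at most $s/6$. By the Chernoff bound, it reaches $s$ with probability at most $(e/6)^s$.

*Case 2: $\ell>su/6$.* By symmetry, assume that $v=1$ and $v'=0$ in at least $\ell/2$ positions of the array. Fix $V$. At least $\ell/2-u$ of these positions lie in $U$; let $\ell_t$ of them lie in row $t$.

Let $\pi$ be the probability that a uniform term is satisfied by $v$, and let $\pi'$ be the probability that it is satisfied by both queries. We may assume $\pi>0$. Since $D\pi(1-\pi)^{D-1}\le1$, the pair is revealing with probability at most
$$D\pi'(1-\pi)^{D-1}\le\frac{\pi'}\pi\le\prod_t\Big(1-\frac{\ell_t}u\Big)\le\exp\Big(1-\frac\ell{2u}\Big)\le\exp\Big(1-\frac s{12}\Big).$$

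In both cases the probability is $\exp(-\Omega(n^{1/4}))$. A union bound over the pairs of queries proves Theorem 7.1. ∎

### 7.3 Questions

Corollary 6.4 concerns approximate local extremality, and it does not decide the case $n-k=\Theta(\sqrt n)$. For exactly $k$-SE systems, a large gap remains between Theorems 4.1 and 5.1.

**Question 7.3.** Does every $k$-SE system on $n$ dimensions satisfy $\delta=O(\sqrt n/k)$?

We do not even know whether $k=0.99n$ forces $\delta=o(1)$. By Theorem 6.1, a proof would have to distinguish exact local extremality from an error of $2^{-\Omega(\sqrt n)}$.

**Question 7.4.** Can extremality be tested, at every fixed distance, with polynomially many adaptive queries?

## References

1. H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. *European J. Combin.* 27 (2006).
2. H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Geometry of ample/lopsided sets. arXiv:2603.27835.
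3. B. Bollobás and A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A* 72 (1995).
4. J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. arXiv:1812.02099.
5. X. Chen, A. De, Y. Li, S. Nadimpalli and R. A. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. arXiv:2309.12513.
6. X. Chen, E. Waingarten and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. *STOC* 2017.
7. O. Goldreich, S. Goldwasser, E. Lehman, D. Ron and A. Samorodnitsky. Testing monotonicity. *Combinatorica* 20 (2000).
8. J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* 104 (1983).
9. T. Mészáros. Standard monomials and extremal point sets. arXiv:1908.03045.
10. S. Moran. *Shattering-Extremal Systems.* Master's thesis, Saarland University, 2012. arXiv:1211.2980.
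11. E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures Algorithms* 23 (2003).
12. R. O'Donnell. Hardness amplification within NP. *J. Comput. System Sci.* 69 (2004).
13. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.
14. R. K. S. Pallavoor, S. Raskhodnikova and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures Algorithms* 60 (2022).
15. M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16 (1996).
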